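# WHEN GENERALIZED LINEAR PROGRAMMING SOLVES THE DUAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized linear programming is known to solve the Lagrangean dual when its prices have a limit point. We show that it can fail otherwise, for every choice of optimal prices, on a convex problem that has Lagrange multipliers. We then determine the problems on which it succeeds. Let the data be continuous on a compact set, and let the starting master be any feasible one, artificial columns being allowed. The master values converge to the dual value from every start and for every choice of prices if and only if each nonnegative combination of the constraints that is nonnegative on the whole set acts as an exact penalty. In that case, with $m$ constraints, only $O(\varepsilon^{-(m+1)})$ iterations have a gap above $\varepsilon$. A companion condition characterizes convergence of the lower bounds. For Lipschitz data we also find the weakest constraint qualification under which the prices can be chosen to force convergence for every objective and start, and we give one rule that does so whenever it holds.

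## 1. Introduction

Generalized linear programming, the column generation method of Dantzig and Wolfe [7], alternates between a master linear program and a Lagrangean subproblem. The master sets prices $u^K$ and gives upper bounds $d^K$ on the dual value $d$. The subproblem answers with a new column and a lower bound $L(u^K)$. Magnanti, Shapiro and Wagner [16] proved, without convexity, that if the prices have a limit point, then that point solves the dual and $d^K$ tends to $d$. A strictly feasible point guarantees a limit point. They suggested that $d^K$ might tend to $d$ in all cases, and left the matter open [16; Section 3].

The suggestion is false, as Example 3.1 shows. The purpose of this paper is to answer the question that remains: exactly which problems does the algorithm solve? Neither familiar condition is the answer. Strict feasibility is not necessary, since the algorithm solves every problem with finitely many columns. The existence of Lagrange multipliers is not sufficient, since they exist in our example.

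Suppose the problem is to minimize $f(x)$ subject to $g(x)\le 0$ and $x\in X$, with $f$ and $g$ continuous and $X$ compact. The difficulty comes from vectors $p\ge0$ such that $pg(x)\ge0$ throughout $X$. Only points with $pg(x)=0$ can then have positive weight in the master. The subproblem may nevertheless keep returning points with $pg(x)$ small and positive, which the master dismisses by raising its prices along $p$. We call $p$ *exact* if every column can be replaced by a mixture of points with $pg=0$, at a loss proportional to $pg(x)$.

Our main result is that the upper bounds converge in every run if and only if every such $p$ is exact (Theorem 3.1). Here a run may use any optimal prices and may start from artificial columns. There is no intermediate behavior: either all runs close the gap at a common polynomial rate, or some run never improves its upper bound. A weaker form of exactness characterizes convergence of the lower bounds (Theorem 3.2).

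If we are free to choose among the optimal prices, a single vector $p$ matters. For Lipschitz data, an error bound for this vector is necessary and sufficient for some run to converge for every objective and start. An explicit rule, which sees only the master, then produces such a run (Theorem 4.2).

Section 2 defines exactness and proves three lemmas about it. Section 3 contains the counterexample and the two characterizations. Section 4 treats the choice of prices, and Section 5 treats phase one. Section 6 settles a second hypothesis left in [16], which concerns noncompact $X$. Section 7 has concluding remarks.

The convergence theorems that we know for this algorithm, and for its dual form the cutting plane method, assume finitely many columns or conditions that keep the prices bounded; see Dantzig [6; Chapter 24], Cheney and Goldstein [4], Kelley [14], and Hettich and Kortanek [11]. The final step of our sufficiency proof is their separation argument. The vectors $p$ are those of the facial reduction of Borwein and Wolkowicz [2]; see also [9], and Im and Wolkowicz [13] for the degeneracy they cause in linear programs. The error bounds are of the kind studied by Hoffman [12] and Burke and Ferris [3], and their use for exact penalties is due to Clarke [5]. Our treatment of unbounded sequences draws on asymptotic analysis [1]. Dey, Meunier and Morán Ramírez [8] study when the dual value equals that of a convexified problem, which is a question about values rather than about the algorithm. We know of no earlier necessary and sufficient condition for its convergence.

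## 2. Statement of the Problem and Three Lemmas

The primal problem is

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\in X, \tag{2.1}$$

where $X\subseteq R^n$ is nonempty and compact, and $f:X\to R$ and $g:X\to R^m$ are continuous. Put

$$L(x,u)=f(x)+ug(x),\qquad L(u)=\min_{x\in X}L(x,u),\qquad d=\sup_{u\ge0}L(u).$$

We write $\|\cdot\|$ for the sum of absolute values and $e$ for a vector of ones.

The *column* of $x$ is $(f(x),g(x))$. A *mixture* is a convex combination $(\eta,\xi)$ of finitely many columns, and it is *feasible* if $\xi\le0$. As in [16], $[f,g]^c$ is the set of mixtures plus the nonnegative orthant, and $G^c$ is its projection on the last $m$ coordinates. Through Section 5 we assume that a feasible mixture exists. Both sets are closed, and $d$ is the least cost of a feasible mixture [16; Lemma 2.2 and Corollary A.1].

Consider the closed convex cone

$$N=\{p\ge0:\ pg(x)\ge0\text{ for all }x\in X\}.$$

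It equals $\{0\}$ if some mixture satisfies all constraints strictly. For $p\in N$, let

$$X_p=\{x\in X:\ pg(x)=0\},\qquad L_p(u)=\min_{x\in X_p}L(x,u).$$

A feasible mixture uses only points of $X_p$. Hence $X_p$ is nonempty, and

$$L(u+tp)\le L_p(u)\le d\qquad\text{for }u\ge0,\ t\ge0. \tag{2.2}$$

Dividing $L(x,u^k)\ge L(u^k)$ by $t_k$ gives a test for membership in $N$:

$$u^k\ge0,\quad t_k\to\infty,\quad u^k/t_k\to p,\quad \liminf L(u^k)/t_k\ge0\quad\Longrightarrow\quad p\in N. \tag{2.3}$$

For a real number $\tau$, take the convex hull of the columns of $X_p$ and the point $(\tau,0)$, and add the nonnegative orthant. Call the result $C_p(\tau)$.

**Definition:** A vector $p\in N$ is *exact at level* $\tau$ if there is a $\kappa\ge0$ such that

$$(f(x),g(x))+\kappa\,(pg(x))\,e\ \in\ C_p(\tau)\qquad\text{for all }x\in X. \tag{2.4}$$

For $\tau\ge d$ the point $(\tau,0)$ is redundant, so all these levels give the same condition. When it holds we say that $p$ is *exact*.

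An exact vector is exact at every level. Any $p$ with $pg\equiv0$ is exact; such vectors arise, for instance, when an equation is written as two inequalities. The first lemma translates (2.4) into the language of prices.

**Lemma 2.1:** Let $p\in N$.

(i) $p$ is exact at level $\tau$ if and only if there is a $\kappa\ge0$ such that

$$L(u+tp)\ge\min\{\tau,L_p(u)\}\qquad\text{whenever }u\ge0,\ t\ge\kappa(1+\|u\|). \tag{2.5}$$

(ii) Suppose $p$ is exact at level $\tau$. If $u^k\ge0$, $t_k\to\infty$, $u^k/t_k\to p$ and $L(u^k)<\tau$, then for all large $k$ every minimizer of $L(\cdot,u^k)$ lies in $X_p$.

*Proof:* (i) The set $C_p(\tau)$ is a compact convex set plus the orthant. It is therefore described by its supporting inequalities with normals $(u_0,u)\ge0$. By scaling and continuity, those with $u_0=1$ suffice. They read $\eta+u\xi\ge\min\{\tau,L_p(u)\}$. For the point in (2.4) they become

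$$L\big(x,\ u+\kappa(1+\|u\|)p\big)\ge\min\{\tau,L_p(u)\}.$$

Imposing this for all $x$ gives (2.5) with $t=\kappa(1+\|u\|)$. A larger $t$ cannot decrease the left side.

(ii) We may assume $p\ne0$. Write $u^k=s_kp+w^k$, with $s_k$ as large as possible subject to $w^k\ge0$. Then $s_k/t_k\to1$ and $w^k/t_k\to0$. Thus, for large $k$, the number $s=\kappa(1+\|w^k\|)$ is smaller than $s_k$. If a minimizer $x$ had $pg(x)>0$, then (2.2) would give

$$L(w^k+sp)\le L(x,w^k+sp)<L(u^k)\le\min\{\tau,L_p(w^k)\},$$

contrary to (2.5). ||

Exactness of the whole cone restricts its shape. The argument is in the spirit of Klee's local characterizations of polyhedra [15].

**Lemma 2.2:** If every $p\in N$ is exact at level $\tau$, then $N$ is polyhedral.

*Proof:* Otherwise the pointed cone $N$ has distinct extreme directions $p^k$ of norm one, converging to some $p\in N$. Write $p^k=s_kp+w^k$ as in the last proof, so that $s_k\to1$ and $w^k\to0$. Let $\kappa$ be the constant of (2.5) for $p$, and fix any $k$ with $s_k/2>\kappa\|w^k\|$.

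On $X_p$ we have $w^kg(x)=p^kg(x)\ge0$. Hence, for all large $t$,

$$L\big(t(w^k+s_kp/2)\big)\ge\min\{\tau,L_p(tw^k)\}\ge\min\{\tau,\min_X f\}.$$

By (2.3), $w^k+s_kp/2\in N$. Now $p^k$ is the sum of this vector and $s_kp/2$, so extremality forces $p^k=p$. This holds for all large $k$, a contradiction. ||

The next lemma takes the place of boundedness of the prices. For $x\in X$, let

$$M(x)=\{p\in N:\ pg(x)=0\},$$

which is a face of $N$. For a face $M$, let $P_M$ be the orthogonal projection on $M^\perp$. If $M(x)=M$, then $ug(x)=(P_Mu)g(x)$, so only the projected price affects the column of $x$.

**Lemma 2.3:** Let $M$ be a face of $N$ and let $\bar p$ lie in its relative interior. Suppose that $\bar p$ and all vectors of $N\setminus M$ are exact at level $\tau$. Then there is an $R$ such that

$$\|P_Mu\|\le R\,(1+d-L(u)) \tag{2.6}$$

whenever $u\ge0$, $L(u)<\tau$, and some minimizer $x$ of $L(\cdot,u)$ has $M(x)=M$.

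*Proof:* Write $P=P_M$. For each $p\in M$ we have $\bar p-\alpha p\in M$ for small $\alpha>0$. This has two consequences. First, $g(x)\in M^\perp$ for all $x\in X_{\bar p}$. Second, the vectors of $M$ vanish in the coordinates where $\bar p$ does, so $P$ leaves those coordinates unchanged. By the second fact, there is a $\beta\ge0$ with $Pu+\beta\|Pu\|\bar p\ge0$ for all $u\ge0$.

If the lemma fails, there are prices $u^k$ and minimizers $x^k$ as in the statement with

$$\rho_k=\|Pu^k\|\ge k\,(1+d-L(u^k)).$$

Then $\rho_k\to\infty$ and $L(u^k)/\rho_k\to0$. We replace $u^k$ by a price of size comparable to $\rho_k$. Put

$$w^k=Pu^k+\beta\rho_k\bar p\ge0,\qquad \tilde u^k=w^k+\gamma\rho_k\bar p.$$

Here the constant $\gamma$ is so large that $\gamma\rho_k\ge\kappa(1+\|w^k\|)$ for all $k$, where $\kappa$ is the constant of (2.5) for $\bar p$.

The functions $L(\cdot,u^k)$, $L(\cdot,w^k)$ and $L(\cdot,\tilde u^k)$ agree on $X_{\bar p}$, and this set contains $x^k$. Therefore $L_{\bar p}(w^k)=L(u^k)<\tau$, and (2.5) gives

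$$L(\tilde u^k)\ge L(u^k)=L(x^k,\tilde u^k).$$

So $x^k$ is also a minimizer at $\tilde u^k$, and $L(\tilde u^k)=L(u^k)$.

Along a subsequence, $\tilde u^k/\rho_k$ converges to a vector $p$ with $\|Pp\|=1$. By (2.3), $p\in N$. Since $Pp\ne0$, we have $p\notin M$, so $p$ is exact at level $\tau$. Lemma 2.1(ii) now gives $pg(x^k)=0$ for large $k$ in the subsequence. This says that $p\in M(x^k)=M$, a contradiction. ||

## 3. The Algorithm and Its Convergence Properties

At iteration $K$ the master holds finitely many points $(\eta_j,\xi_j)$ of $[f,g]^c$. Its value is

$$d^K=\min\Big\{\sum_j\lambda_j\eta_j:\ \sum_j\lambda_j\xi_j\le0,\ \sum_j\lambda_j=1,\ \lambda\ge0\Big\}=\max_{u\ge0}\ \min_j\,(\eta_j+u\xi_j). \tag{3.1}$$

The algorithm takes any maximizer $u^K$, finds any minimizer $x^K$ of $L(\cdot,u^K)$, and adds its column to the master. We have $L(u^K)\le d\le d^K$, and we call $\delta^K=d^K-L(u^K)$ the *gap*. The algorithm stops if the gap is zero. A run that stops counts as convergent in every sense used below.

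A *start* is any finite subset of $[f,g]^c$ for which (3.1) is feasible. It may contain an artificial column such as $(\theta,0)$ with $\theta>d$. Allowing this amounts to adjoining dominated points to $X$, which changes none of $[f,g]^c$, $L$ and $d$. The following example needs no artificial column.

**Example 3.1:** Consider

$$\min\ y^2+yz+z^2\quad\text{s.t.}\quad y^2\le0,\quad z\le0,\quad (y,z)\in[-2,2]^2.$$

The unconstrained minimizer $(0,0)$ is feasible. So the primal and dual values are both $0$, and $u=0$ solves the dual.

Start with the points $(0,-2)$ and $(0,1)$. The master gives them weights $1/3$ and $2/3$ and has value $2$. Complementary slackness requires $4-2u_2=1+u_2$, so $u_2=1$. On the line $y=0$ the Lagrangean is then $z^2+z$, with minimum $-1/4$ at $z=-1/2$. Its derivative in $y$ at that point is $-1/2$, whatever $u_1$ may be. Hence $L(u)<-1/4$, and the new point has $y\ne0$.

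The new column has zero weight in every feasible solution of the master, so the argument repeats. In every run from this start,

$$d^K=2\quad\text{and}\quad L(u^K)<-1/4\qquad\text{for all }K.$$

Any failure of exactness leads to a similar run.

**Lemma 3.1:** Suppose some $p\in N$ is not exact at level $\tau$, and let $\theta>d$. From the start $\{(\theta,0)\}$, the prices can be chosen so that $d^K=\theta$ and $L(u^K)<\tau$ for all $K$, whichever minimizers the subproblem returns.

*Proof:* By Lemma 2.1(i), there are $w^k\ge0$ and $t_k\ge k(1+\|w^k\|)$ such that $\tilde u^k=w^k+t_kp$ satisfies

$$L(\tilde u^k)<\min\{\tau,L_p(w^k)\}.$$

Every minimizer at $\tilde u^k$ therefore lies outside $X_p$. Also $\tilde u^k/t_k\to p$, so $L(x,\tilde u^k)\to+\infty$ for each $x\notin X_p$.

Suppose all points generated so far lie outside $X_p$. Then only the artificial column can have positive weight, and $d^K=\theta$. For large $k$, all the generated points satisfy $L(x,\tilde u^k)\ge\theta$, so $\tilde u^k$ is optimal in (3.1). Take it as $u^K$. The gap is positive and the next point again lies outside $X_p$. ||

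In the other direction, the bound (2.6) limits the number of large gaps.

**Lemma 3.2:** Let $M$ and $\tau$ satisfy the hypotheses of Lemma 2.3. There is a constant $C$, the same for all starts and runs, such that for $0<\varepsilon\le1$ at most $C\varepsilon^{-(m+1)}$ iterations have

$$M(x^k)=M,\qquad L(u^k)<\tau,\qquad \delta^k>\varepsilon.$$

*Proof:* For these iterations, define vectors in $R^{m+2}$ by

$$y^k=(1,\ P_Mu^k,\ d^k-d),\qquad a^k=(f(x^k)-d,\ g(x^k),\ -1).$$

Both $d^k-d$ and $d-L(u^k)$ lie in $[0,\delta^k]$. So (2.6) gives $\|y^k\|\le(R+1)(1+\delta^k)$.

Since $g(x^j)\in M^\perp$, we have $a^jy^k=L(x^j,u^k)-d^k$. This equals $-\delta^j$ when $k=j$. It is nonnegative when $k>j$, because the column of $x^j$ is then in the master. With $z^k=y^k/\|y^k\|$, we obtain for $k>j$

$$a^j(z^k-z^j)\ge\frac{\delta^j}{(R+1)(1+\delta^j)}\ge\frac{\varepsilon}{2(R+1)}.$$

The vectors $a^j$ are bounded by compactness. The $z^k$ are therefore separated by a fixed multiple of $\varepsilon$. They lie on the unit sphere of $R^{m+2}$, which has dimension $m+1$, and the bound follows. ||

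We can now give the two characterizations.

**Theorem 3.1 (upper bounds):** The following are equivalent.

(i) Every $p\in N$ is exact.

(ii) $d^K\to d$ in every run from every start.

(iii) There is a $C$ such that, in every run from every start and for $0<\varepsilon\le1$, at most $C\varepsilon^{-(m+1)}$ iterations have a gap above $\varepsilon$.

If they fail, then for every $\theta>d$ some run has $d^K=\theta$ for all $K$.

*Proof:* Assume (i), and take $\tau=d+1$, so that $L(u)<\tau$ for all $u\ge0$. By Lemma 2.2, $N$ has finitely many faces. Summing the bounds of Lemma 3.2 over these faces gives (iii). Clearly (iii) implies (ii). If (i) fails, Lemma 3.1 gives the stated runs, so (ii) fails. ||

**Theorem 3.2 (lower bounds):** The following are equivalent.

(i) Every $p\in N$ is exact at every level $\tau<d$.

(ii) $L(u^K)\to d$ in every run from every start.

(iii) $\sup_KL(u^K)=d$ in every run from every start.

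*Proof:* Assume (i) and fix $\tau<d$. An iteration with $L(u^k)<\tau$ has a gap above $d-\tau$. By Lemmas 2.2 and 3.2 there are finitely many such iterations. This proves (ii), which implies (iii). If (i) fails, Lemma 3.1 contradicts (iii). ||

By Lemma 2.2, either kind of guarantee requires $N$ to be polyhedral. The two kinds already differ when there is one constraint.

**Corollary 3.1:** Let $m=1$. Then $L(u^K)\to d$ in every run. The upper bounds converge to $d$ in every run from every start if and only if the dual supremum is attained.

*Proof:* If $g$ takes a negative value, then $N=\{0\}$ and the supremum is attained. Otherwise $N$ is the half-line generated by $p=1$. In that case $L$ is nondecreasing with supremum $d$, and $L_p\equiv d$. Thus (2.5) holds for every $\tau<d$. It holds for $\tau\ge d$ exactly when $L(t)=d$ for some $t$. ||

Example 3.1 shows that the first assertion does not extend to $m=2$.

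## 4. The Choice of Prices and Constraint Qualifications

When $N\ne\{0\}$ the optimal price is never unique, since any vector of $N$ can be added to it. The choice can decide the outcome.

**Example 4.1:** Let $X=[0,1]^2$, $g(x)=x$ and $f(x)=-x_2-\sqrt{x_1x_2}$. Here $d=0$ and $N$ is the orthant. Start with the origin, and always take the optimal price $(t,0)$ with the least $t$. This is a basic solution of the master's dual. The subproblem returns a point with $x_1>0$ and $x_2=1$, so such a price exists again at the next iteration. Throughout the run, $L(u^K)<-1$. Yet the interior vector $(1,1)$ is exact, because $f(x)\ge-2(x_1+x_2)$.

One exact vector in the relative interior of $N$ is enough if the prices are chosen as follows. Fix a sequence $q^K$ in the simplex $\{q\ge0:\|q\|=1\}$ that has every point of the simplex as a limit point.

**Exploring rule:** Let $w^K$ be any maximizer in (3.1). Let $p^K$ be a point nearest to $q^K$ in the cone

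$$N_K=\{p\ge0:\ p\xi_j\ge0\text{ for all columns of the master}\}.$$

Use the price $u^K=w^K+K(1+\|w^K\|)\,p^K$.

This price is optimal in (3.1), because adding $p^K$ lowers none of the values $\eta_j+u\xi_j$. The rule costs one more linear program per iteration and needs no knowledge of $N$. For the rest of this section, $\bar p$ is a fixed vector in the relative interior of $N$.

**Theorem 4.1:** Consider a run under the exploring rule, from any start. If $\bar p$ is exact at every level $\tau<d$, then $\sup_KL(u^K)=d$. If $\bar p$ is exact, then also $d^K\to d$.

*Proof:* We may assume that the run is infinite. Let $\bar p$ be exact at level $\tau$. We claim that there is an infinite set $I$ of iterations in which $L(u^K)<\tau$ implies $M(x^K)=N$.

If $N=\{0\}$, take all iterations. Otherwise scale $\bar p$ to norm one, and choose a subsequence with $q^K\to\bar p$. Since $\bar p\in N\subseteq N_K$, we have $\|p^K-\bar p\|\le2\|q^K-\bar p\|$. Along the subsequence, therefore,

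$$\frac{u^K}{K(1+\|w^K\|)}\to\bar p.$$

By Lemma 2.1(ii), all but finitely many of its iterations with $L(u^K)<\tau$ have $x^K\in X_{\bar p}$. For such a point $M(x^K)=N$, since $M(x^K)$ is a face containing $\bar p$. This proves the claim.

For $M=N$, the hypotheses of Lemma 3.2 concern $\bar p$ alone. If $\tau<d$, that lemma shows that only finitely many iterations of $I$ have $L(u^K)<\tau$. If $\bar p$ is exact, take $\tau=d+1$. The lemma then shows that $\delta^K\to0$ along $I$, and $d^K$ is monotone. ||

We next seek conditions on the constraints alone. Call $p\in N$ *sharp* if, for some $\kappa$,

$$\operatorname{dist}(x,X_p)\le\kappa\,pg(x)\qquad\text{for all }x\in X. \tag{4.1}$$

If $f$ and $g$ are Lipschitz, a sharp vector is exact. To verify (2.4), use the column of a point of $X_p$ nearest to $x$.

**Theorem 4.2 (weakest constraint qualifications):** Let $g$ be Lipschitz.

(a) $d^K\to d$ for every Lipschitz $f$, every start and *every* run if and only if every $p\in N$ is sharp.

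(b) For every Lipschitz $f$ and every start there is *some* run with $d^K\to d$ if and only if $\bar p$ is sharp. In that case every run under the exploring rule has this property.

*Proof:* Sufficiency follows from Theorems 3.1 and 4.1.

For necessity in (a), suppose $p$ is not sharp and take $f(x)=-\operatorname{dist}(x,X_p)$. Then $L(tp)<0=L_p(0)$ for every $t\ge0$. So $p$ is not exact, and Theorem 3.1 applies.

For necessity in (b), suppose $\bar p$ is not sharp. Let $F$ be the face of $G^c$ having $0$ in its relative interior [17; Theorem 18.2], and put $X^0=\{x\in X:g(x)\in F\}$.

A feasible solution of any master uses only columns with $\xi_j\in F$. Indeed, suppose $\sum\lambda_j\xi_j+s=0$ with $s\ge0$. The face property puts $\xi_j+s$ in $F$ whenever $\lambda_j>0$. This point is the midpoint of $\xi_j$ and $\xi_j+2s$, so $\xi_j\in F$ as well. In particular, the closed set $X^0$ is nonempty. Also $X^0\subseteq X_{\bar p}$, because $\{\xi\in G^c:\bar p\xi=0\}$ is a face containing $0$.

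Take $f(x)=-\operatorname{dist}(x,X^0)$, so that $d=0$. Choose $\xi_1,\dots,\xi_r\in F$ that span the linear hull of $F$ and have $0$ as a convex combination with positive weights. Start with the columns $(1,\xi_i)$. They belong to $[f,g]^c$ because $f\le0$.

As long as no point of $X^0$ has been generated, the master has value $1$. Every optimal price $u$ then has $u\xi_i\ge0$ for all $i$, and the positive weights force equality. Thus $L(x,u)=0$ on $X^0$.

If a point of $X^0$ were a minimizer at $u$, we would have $L(u)=0$, that is,

$$ug(x)\ge\operatorname{dist}(x,X^0)\qquad\text{for all }x\in X.$$

Then $u\in N$, and so $\bar p-\alpha u\in N$ for some $\alpha>0$. This would give

$$\bar pg(x)\ge\alpha\operatorname{dist}(x,X^0)\ge\alpha\operatorname{dist}(x,X_{\bar p}),$$

making $\bar p$ sharp. Hence no point of $X^0$ is ever generated, and $d^K=1$ in every run. ||

The next corollary shows that linear constraints on polyhedral sets need not be strictly satisfiable. It covers bounded mixed-integer problems with linear constraints and nonconvex Lipschitz objectives.

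**Corollary 4.1:** Let $f$ and $g$ be Lipschitz. Suppose $X$ is a finite union of polytopes, on each of which the functions $g_i$, $i\in A$, are affine. Suppose also that some feasible mixture satisfies the constraints outside $A$ strictly. Then the conditions of Theorem 3.1 hold.

*Proof:* Let $p\in N$. The given mixture forces $p_i=0$ for $i\notin A$, so $pg$ is affine on each polytope. Choose $\gamma>0$ below every positive value that $pg$ takes at a vertex.

Write $x$ as a convex combination of the vertices of one polytope. The total weight $\lambda$ of the vertices outside $X_p$ is at most $pg(x)/\gamma$. If $\lambda<1$, discard those vertices and rescale the other weights. This gives a point of $X_p$ within $\lambda\operatorname{diam}X$ of $x$. If $\lambda=1$, any point of $X_p$ is that close. So $p$ is sharp. ||

Smooth constraints behave in the opposite way. Let $X$ be a compact connected smooth manifold without boundary, and let $g$ be continuously differentiable. The differential of $pg$ vanishes on $X_p$, so $pg(x)=o(\operatorname{dist}(x,X_p))$ near $X_p$. By connectedness, $p$ is sharp only if $pg\equiv0$. Moreover, $\bar pg\equiv0$ implies $pg\equiv0$ for all $p\in N$. Thus either all runs converge for all Lipschitz objectives, or there are a Lipschitz objective and a start for which no run has $d^K\to d$.

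## 5. Phase One

Phase one, as formulated in [16; Section 4], minimizes the largest constraint violation $\sigma^K$ over mixtures of the known points. While $\sigma^K>0$, its price $u^K\ge0$ satisfies $u^Kg(x)\ge\sigma^K$ at every known point, and it adds a minimizer of $u^Kg(\cdot)$. Corollary 4.1 of [16] gives finite termination when there is a strictly feasible point. Exactness is enough.

**Corollary 5.1:** Suppose a feasible mixture exists and every $p\in N$ is exact at some level. Then phase one reaches a feasible master in a number of iterations that is bounded independently of the initial points.

*Proof:* Delete the cost coordinate in (2.4), and recall that a feasible mixture uses only points of $X_p$. This shows that every $p\in N$ is exact for the objective $f\equiv0$, whose dual value is $0$.

For that objective, start with the initial points and the artificial column $(1,0)$. While $\sigma^K>0$, the master (3.1) has value $1$ and $u^K/\sigma^K$ is an optimal price. Phase one is therefore a run in which every gap is at least $1$. Theorem 3.1(iii) bounds its length. ||

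## 6. Mathematical Generalizations

We now allow $X$, $f$ and $g$ to be arbitrary, so that the columns may be unbounded. Section 5 of [16] considers restricting the prices explicitly to a set on which $L$ is finite. For convergence it asks that the numbers $u^Kg(x^K)$ be bounded. For polyhedral price sets this requirement can be dropped.

Let $U$ be a nonempty closed convex subset of the nonnegative orthant on which $L(u)=\inf_XL(x,u)$ is finite, and put $d=\sup_UL$. The master maximizes over $U$ the minimum of $L(x,u)$ over the known points $x\in X$. We consider runs in which the master and subproblem optima are attained at each iteration.

**Theorem 6.1:** If $U$ is a polyhedron and $u^*$ is a limit point of the prices, then $L(u^*)=d=\lim d^K$. If $U$ is compact but not a polytope, there are a problem and a run whose prices converge to a point $u^*$ with $L(u^*)<d<\lim d^K$.

*Proof:* Let $U$ be a polyhedron, and put $d^\infty=\lim d^K\ge d$. For $K>j$ we have $L(x^j,u^K)\ge d^\infty$. Hence $L(x^j,u^*)\ge d^\infty$ for every $j$.

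Near $u^*$ the polyhedron coincides with a cone having its apex at $u^*$. So $2u^j-u^*\in U$ when $u^j$ is close to $u^*$. For such $j$,

$$2L(u^j)=L(x^j,u^*)+L(x^j,2u^j-u^*)\ge d^\infty+L(2u^j-u^*).$$

An upper semicontinuous concave function is continuous relative to any polyhedron on which it is finite ([10]; [17; Theorems 10.2 and 20.5]). Letting $u^j\to u^*$ gives $L(u^*)\ge d^\infty$, which proves the first assertion.

Now let $U$ be compact but not a polytope. Its exposed points are dense among its extreme points [17; Theorem 18.6], so there are infinitely many. Choose distinct exposed points $u^k\to u^*$ with $u^k\ne u^*$, and let $c$ be a relative interior point of $U$.

Choose an affine function $h_0$ with $h_0(u^*)=1/4$ and $h_0(c)=1/2$. Discarding initial terms, assume $h_0(u^k)>0$ for all $k$. For $k\ge1$, choose an affine function $h_k$ that is nonnegative on $U$ and vanishes there only at $u^k$. Scale it so that $h_k\ge1$ on the compact set $\{c,u^*\}\cup\{u^j:j\ne k\}$.

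Every affine function of $u$ is the Lagrangean of a column. Take the problem whose columns give the constants $1$ and $1/2$ and the functions $h_0,h_1,h_2,\dots$, and start with the constant $1$. At iteration $K$ the master has value $1$, the point $u^K$ is an optimal price, and the subproblem returns $h_K$. But $d=L(c)=1/2$ and $L(u^*)=1/4$. ||

## 7. Concluding Remarks

Convexification is what allows generalized linear programming to solve the dual of a nonconvex problem. The same set $[f,g]^c$ also decides whether convergence can be guaranteed, through the way it meets its vertical supporting hyperplanes above the origin. Polyhedral contact is harmless, while tangential contact can stop all progress even when multipliers exist. In the situation of Theorem 4.2(b), no choice among optimal prices helps, and the master itself must be changed, for example by relaxing its right-hand side.

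Our necessary conditions concern guarantees over all starts, artificial columns included. A problem that violates them may still be solved from a particular start. We do not claim that the exponent $m+1$ is best possible. It remains to characterize the problems solved by particular rules, such as basic or least-norm prices.
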